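\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\def\xx{\mathbf{x}}
\def\X{\mathcal{X}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}

\title{The Sample Complexity of Noise Tolerance\\ for Symmetric Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Kumar and Sastry showed that, with $k$ classes, uniform label noise of any rate $\eta<(k-1)/k$ leaves the risk minimizers of a symmetric loss unchanged. In this paper we determine how much data this tolerance requires. Let $\lambda=1-k\eta/(k-1)$. For every class of classifiers, the number of noisy examples needed for the empirical 0--1 risk to rank the classifiers as the clean risk does, up to $\eps$, is
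\[
\Theta\left(\frac{d_G+\log(1/\delta)}{\lambda\eps^2}+\frac{d_E+\log(1/\delta)}{\lambda\eps\,\log(1+k\lambda\eps)}\right).
\]
Here $1-\delta$ is the confidence, $d_G$ and $d_E$ are the graph and exponential dimensions, and the constants are absolute. This improves the usual bound, of order $d_G/(\lambda\eps)^2$, by a factor of up to $k$. We prove the upper bound for all nonnegative symmetric losses and apply it to deep networks trained with mean absolute error. We also show that when $\lambda=O(1/k)$, empirical risk minimization is optimal among all learning algorithms for every class.
\end{abstract}

\section{Introduction}

Classifiers are now often trained on problems with thousands of classes, using labels that were collected cheaply and are frequently wrong. One remedy is to choose a loss function on which the wrong labels have no systematic effect. Such a loss can be used without estimating the noise and without changing the network.

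The basic multiclass result is Theorem~1 of Ghosh, Kumar and Sastry \cite{gks}. Call a loss symmetric if its sum over the $k$ labels is constant. Under uniform noise of rate $\eta$, the risk of such a loss is multiplied by $\lambda=1-k\eta/(k-1)$ and shifted by a constant. Its minimizers are therefore unchanged whenever $\lambda>0$. This is a statement about infinite data. For a finite sample, \cite[Theorem~4]{gks} divides the noise-free error bound by $\lambda$, which multiplies the sample size by $1/\lambda^2$.

In this paper we strengthen the tolerance theorem to a finite-sample theorem that is sharp in all of its parameters. The cost of noise has two parts. The first is the cost of losing a fraction $1-\lambda$ of the labels, a factor of only $1/\lambda$. The second comes from the ability of the class to fit random labels, and it carries a factor that decreases with $k$. For the 0--1 loss we prove a matching lower bound for each individual function class, with no logarithmic gap. The second part is governed by the exponential dimension, and it cannot be avoided by any loss function or any algorithm.

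\subsection{Related Work}

For two classes, noise-tolerant risk minimization was studied in \cite{ms,gms}. Van Rooyen, Menon and Williamson \cite{vmw} asked that noise preserve the order of all risks, and showed that symmetry is then necessary. Our definition of tolerance is a finite-sample form of theirs. Much of the work after \cite{gks} enlarges the family of robust losses, through generalized cross entropy \cite{zs}, normalization \cite{ma}, asymmetric losses \cite{zhou} or symmetrization \cite{paquin}.

The closest finite-sample results are \cite[Theorem~4]{gks} and the bounds of Chen et al.\ \cite{chen} for training accuracy. Both apply a VC inequality to the noisy distribution and pay $1/\lambda^2$ under uniform noise, the price familiar from the two-class case \cite{al}. Zhu et al.\ \cite{zhu} give minimax bounds, up to logarithms, for approaching the Bayes classifier under instance-dependent noise. The best upper bound for our problem that we can extract from the literature comes from the relative deviation inequality of Li, Long and Srinivasan \cite{lls}. It gives the right powers of $\lambda$ and $k$ but can be too large by a factor $\log k$ (Remark~\ref{rem:compare}). Refinements of such inequalities under other hypotheses appear in \cite{gk,ezra}.

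Without noise, the graph dimension governs uniform convergence, and empirical risk minimization (ERM) can be suboptimal \cite{dsbs}. The optimal noise-free sample size is governed, up to logarithms, by the Natarajan and DS dimensions \cite{cohen,pab}. These three dimensions do not determine the answer under noise (Remark~\ref{rem:optimal}). The additional parameter that we need, the exponential dimension, was introduced by Brukhim et al.\ \cite{bcdmy} as a tool for orienting one-inclusion graphs.

\section{Preliminaries and Problem Statement}

Throughout, $K$ denotes a sufficiently large absolute constant, which may change between occurrences. We write $a\asymp b$ if $b/K\le a\le Kb$. Logarithms are natural unless a base is shown, and $\ell=\log(1/\delta)$. To avoid questions of measurability, function classes are countable and come with a fixed enumeration.

\subsection{Risk Minimization}

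Let $\D$ be a distribution on $\X\times[k]$, $k\ge2$, with marginal $\mu$ on $\X$. For a loss $L\ge0$ and a classifier $f$ in a class $\F$, the clean risk is $R_L(f)=\E_\D L(f(\xx),y)$. The loss is \emph{symmetric} if there is a constant $C$ with
\[
\sum_{i=1}^k L(f(\xx),i)=C\qquad\text{for all }\xx\text{ and }f.
\]
Such a loss is bounded, and we scale it to take values in $[0,1]$. We put $p=1-C/k$, which is the mean of $1-L$ at a uniformly random label. We exclude the constant loss $L\equiv1$, so $p>0$. For the 0--1 loss, $p=1/k$.

\subsection{Noise Tolerance on a Finite Sample}

Under uniform noise of rate $\eta<(k-1)/k$, each label is replaced with probability $\eta$ by one of the other labels, chosen uniformly. If $U$ is the uniform distribution on $[k]$, a noisy example has law
\begin{equation}\label{eq:mix}
\D_\eta=\lambda\D+(1-\lambda)\,\mu\times U,\qquad \lambda=1-\frac{k\eta}{k-1}\in(0,1].
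\end{equation}
The noisy risk of a symmetric loss is thus $R_L^\eta(f)=\lambda R_L(f)+(1-\lambda)(1-p)$, as shown in \cite{gks}. Let $\hat R_L(f)$ be the average loss of $f$ on $n$ independent noisy examples. We call the sample \emph{$\eps$-tolerant} if
\[
\hat R_L(f)\le\hat R_L(g)\ \Longrightarrow\ R_L(f)\le R_L(g)+\eps\qquad\text{for all }f,g\in\F.
\]
Equivalently, in every subclass of $\F$, every minimizer of $\hat R_L$ is within $\eps$ of the best clean risk in that subclass. The subclass may depend on the data, as does the set of networks visited during training.

Our problem is to find $n_L(\F,\eta,\eps,\delta)$. This is the least $n_0$ such that, for all $n\ge n_0$ and all $\D$, the sample is $\eps$-tolerant with probability at least $1-\delta$.

\subsection{Complexity of a Function Class}

A \emph{representation} of $(L,\F)$ consists of a probability space $(\Omega,\rho)$ and measurable sets $A_f\subseteq\X\times[k]\times\Omega$ such that
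\[
\rho\{\omega:(\xx,y,\omega)\in A_f\}=1-L(f(\xx),y).
\]
One always exists: take $\omega$ uniform on $[0,1]$ and $A_f=\{\omega<1-L(f(\xx),y)\}$. Our bounds hold for any representation. Let $d$ be the larger of $1$ and the VC dimension of $\{A_f\}$. For the representation just described, this VC dimension is the pseudo-dimension of the loss class.

Under any measure of the form $Q=\mu'\times U\times\rho$, symmetry gives $Q(A_f)=p$ for all $f$. Let $\phi(m)$ be the supremum over $\mu'$ of the probability that $m$ independent points from $Q$ lie in a common $A_f$, with $\phi(0)=1$. This is the chance of fitting $m$ random labels, as in the randomization test of \cite{zhang}. Define
\[
d^+=d+\Big\lceil\sup_{m\ge0}\,\log_2\frac{\phi(m)}{(2p)^m}\Big\rceil .
\]

Now let $\HH$ be a class of at least two $[k]$-valued functions, and let $\Pi(m)$ be the largest number of labellings that it induces on a sequence of $m$ inputs. We use three dimensions of $\HH$.
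\begin{itemize}
\item The \emph{graph dimension} $d_G$ is the VC dimension of the graphs of its members.
\item The \emph{Natarajan dimension} $d_N$ is the largest $m$ for which there are $m$ inputs, each with two distinct labels, such that $\HH$ realizes all $2^m$ choices.
\item The \emph{exponential dimension} $d_E$ is the largest $m$ with $\Pi(m)\ge2^m$.
\end{itemize}
The definitions give $1\le d_N\le d_G\le d_E$. Also $d_E\le Kd_N\log k$ \cite[Lemma~29]{bcdmy}.

We use the following standard facts about a class of sets of VC dimension at most $w$, where $w\ge1$, and $m$ independent identically distributed points.
\begin{itemize}
\item[(V1)] There are at most $\sum_{i\le w}\binom mi\le a^{-w}(1+a)^m$ traces on the points, for any $a\in(0,1]$. The differences $A\setminus B$ of members form a class of VC dimension at most $Kw$ \cite{behw}.
\item[(V2)] With probability at least $1-\delta$, the number of points in every member is within $K\sqrt{m(w+\ell)}$ of its mean \cite{tal,lls}.
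\item[(V3)] If $m\ge w$, then with probability at least $1-\delta$, every member containing all the points has measure at least $1-K(w\log(em/w)+\ell)/m$ \cite{behw}.
\end{itemize}

\begin{lem}\label{lem:dim}
(a) Always $d\le d^+\le Kd\log(2/p)$.

(b) If $A_f=\{y=h_f(\xx,\omega)\}$ and $\HH=\{h_f\}$, then $p=1/k$, $d=d_G$ and $d^+\le2d_E$.
\end{lem}

\begin{proof}
(a) The lower bound comes from $m=0$. For $m\ge1$ let $m'=\lceil4m/p\rceil$, and draw $m+m'\le6m/p$ points from $Q$. Consider the event that some $A_f$ contains the first $m$ points and at most $\lceil m'p\rceil$ of the others. A binomial variable is at most the ceiling of its mean with probability at least $1/2$. So this event has at least half the probability that some $A_f$ contains the first $m$ points.

A trace that witnesses the event contains a fraction at most $p+2m/m'\le3p/2$ of all the points. Permute the points at random and apply (V1) with $a=p/24$. This gives
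\[
\phi(m)\le2(24/p)^d\,e^{m/4}(3p/2)^m\le2(24/p)^d(2p)^m .
\]

(b) The values of $p$ and $d$ are immediate. Conditioning on the inputs gives $\phi(m)\le\Pi(m)/k^m$. For $m>d_E$ we have $\Pi(m)<2^m$. For $1\le m\le d_E$ we have $\Pi(m)\le\Pi(d_E+1)<2^{d_E+m}$. Hence $d^+\le d_G+d_E\le2d_E$.
\end{proof}

\section{Theoretical Results}

Theorem~\ref{th:upper} gives a sufficient sample size for every symmetric loss under uniform noise, and Theorem~\ref{th:nonuniform} extends it to simple non-uniform noise. Theorem~\ref{th:exact} gives the matching lower bounds. The upper bounds use an inequality for random labels, Theorem~\ref{th:random}, which is proved independently in Section~\ref{sec:random}.

\begin{thm}\label{th:upper}
Let $L$ be symmetric, let $d<\infty$, and let the noise be uniform with $\eta<(k-1)/k$. Let $\eps,\delta\in(0,1)$ and
\begin{equation}\label{eq:n}
n\ \ge\ K\left(\frac{d+\ell}{\lambda\eps^2}+\frac{d^++\ell}{\lambda\eps\,\log(1+\lambda\eps/p)}\right).
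\end{equation}
Then for every $\D$, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
\sup_{f\in\F}\big|\hat R_L(f)-\lambda R_L(f)-(1-\lambda)(1-p)\big|\le\lambda\eps/2 .
\end{equation}
On this event the sample is $\eps$-tolerant.
\end{thm}

\begin{proof}
Attach an independent seed $\omega\sim\rho$ to each example. By \eqref{eq:mix}, each extended example can be generated by tossing a coin and drawing from $P=\D\times\rho$ with probability $\lambda$, and from $Q=\mu\times U\times\rho$ otherwise. Let $n_1$ and $n_0$ be the numbers of examples of the two kinds. Let $N_1(A)$ and $N_0(A)$ count those that lie in $A$, and put $N=N_1+N_0$. For $A=A_f$,
\begin{align*}
N(A)-n\big(1-R_L^\eta(f)\big)={}&(n_1-\lambda n)(P(A)-p)\\
&+\big[N_1(A)-n_1P(A)\big]+\big[N_0(A)-n_0p\big].
\end{align*}
We bound each of the three terms in absolute value by $s=n\lambda\eps/12$, uniformly in $f$, with failure probability $\delta/6$.

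Chernoff's inequality and \eqref{eq:n} give $|n_1-\lambda n|\le s$, which bounds the first term. Condition on coin tosses for which this holds, so that $n_1\le2\lambda n$. Then (V2) and \eqref{eq:n} bound the second term. The third term vanishes if $n_0=0$. Otherwise, concavity of the logarithm gives
\[
s\log\Big(1+\frac{s}{n_0p}\Big)\ge\frac{n\lambda\eps}{144}\log\Big(1+\frac{\lambda\eps}{p}\Big),
\]
and Theorem~\ref{th:random} applies with $w=d^+$. Thus, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:seed}
\sup_f\big|N(A_f)/n-(1-R_L^\eta(f))\big|\le\lambda\eps/4 .
\end{equation}

It remains to remove the seeds. Fix a sample that violates \eqref{eq:dev}, and take the first $f$ with $v=|\hat R_L(f)-R_L^\eta(f)|>\lambda\eps/2$. Over the seeds, $N(A_f)/n$ has mean $1-\hat R_L(f)\le\lambda+p+v$ and variance at most $(\lambda+p+v)/n$. The probability that it deviates from its mean by $v/2$ or more is therefore at most
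\[
\frac{4(\lambda+p+v)}{nv^2}\le\frac{24(\lambda+p)}{n\lambda^2\eps^2}\le\frac12 .
\]
The last step uses \eqref{eq:n} and $\log(1+t)\le t$. So \eqref{eq:seed} fails with conditional probability at least $1/2$. It follows that \eqref{eq:dev} fails with probability at most $\delta$.

Finally, \eqref{eq:dev} and $\hat R_L(f)\le\hat R_L(g)$ give $\lambda R_L(f)\le\lambda R_L(g)+\lambda\eps$.
\end{proof}

\begin{rem}
The tolerance theorem of \cite{gks} is the limit $n\to\infty$, $\eps\to0$ of Theorem~\ref{th:upper}, applied to pairs of classifiers. Suppose next that $\lambda\ge\sqrt p$. Then $\log(1+\lambda\eps/p)\ge\frac{\eps}{4}\log(2/p)$, and by Lemma~\ref{lem:dim}(a) it suffices that
\[
\lambda n\ge K(d+\ell)/\eps^2 .
\]
This is the noise-free bound for a sample of size $\lambda n$. So ERM has the same guarantee as if it were told which labels had been redrawn and could discard them. For the 0--1 loss this range reaches noise rates of about $1-1/\sqrt k$.
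\end{rem}

\begin{rem}\label{rem:compare}
The argument of \cite{gks} gives a sample size of order $(d+\ell)/(\lambda\eps)^2$. The inequality of \cite{lls}, applied to the functions $1-L$, whose noisy means are at most $\lambda+p$, gives the better order
\[
\frac{\lambda+p}{\lambda^2\eps^2}\Big(d\log\frac4{\lambda+p}+\ell\Big).
\]
Up to a constant, \eqref{eq:n} is never larger than this. For $\lambda\ge\sqrt p$ this follows from the preceding remark. For $\lambda<\sqrt p$ it follows from Lemma~\ref{lem:dim}(a) and $1/\log(1+t)\le1+1/t$. At fixed confidence, \eqref{eq:n} is smaller by a factor of order $\log(2/p)$ for every class when $\lambda=\sqrt p$. The same gain holds for all $\lambda\le\sqrt p$ when $d^+\asymp d$.
\end{rem}

In \emph{simple non-uniform} noise \cite{gks}, the rate $\eta_\xx$ depends on $\xx$, while the wrong label is still chosen uniformly.

\begin{thm}\label{th:nonuniform}
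Let $L$ be symmetric and let the noise be simple non-uniform. Suppose that $\lambda_\xx=1-k\eta_\xx/(k-1)$ lies in $[\lambda_{\min},\lambda_{\max}]$, with $\lambda_{\min}>0$. If \eqref{eq:n} holds with $\lambda=\E\lambda_\xx$, then with probability at least $1-\delta$, all $f,g\in\F$ with $\hat R_L(f)\le\hat R_L(g)$ satisfy
\[
R_L(f)\le\frac{\lambda_{\max}R_L(g)+\lambda\eps}{\lambda_{\min}} .
\]
\end{thm}

\begin{proof}
Let $\D'$ have density $\lambda_\xx/\lambda$ with respect to $\D$. The noisy law is $\lambda\D'+(1-\lambda)\mu'\times U$ for some distribution $\mu'$ on $\X$. The proof of Theorem~\ref{th:upper} never used that the two components have the same marginal. Hence the risk $R'_L$ under $\D'$ satisfies $R'_L(f)\le R'_L(g)+\eps$. Now use $\lambda_{\min}R_L\le\lambda R'_L\le\lambda_{\max}R_L$.
\end{proof}

We turn to the 0--1 loss, whose risk we write as $R$. An algorithm \emph{learns} a class $\G$ from $n$ noisy examples if, for every $\D$, its output $g:\X\to[k]$ satisfies $R(g)\le\inf_{\G}R+\eps$ with probability at least $1-\delta$. The algorithm may be randomized and may know $\eta$. It is \emph{proper} if always $g\in\G$.

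\begin{thm}\label{th:exact}
Let $\HH$ be any class of at least two functions $\X\to[k]$ with $d_G<\infty$. Let the noise be uniform with $0\le\eta<(k-1)/k$, let $\eps,\delta\in(0,1/16]$, and put
\[
\Psi(a)=\frac{a+\ell}{\lambda\eps^2}+\frac{d_E+\ell}{\lambda\eps\,\log(1+k\lambda\eps)} .
\]
\begin{itemize}
\item[(i)] $n_{0\text{--}1}(\HH,\eta,\eps,\delta)\asymp\Psi(d_G)$.
\item[(ii)] Every algorithm that learns $\HH$ needs $n\ge\Psi(d_N)/K$.
\item[(iii)] For some $\G\subseteq\HH$, every proper algorithm that learns $\G$ needs $n\ge\Psi(d_G)/K$.
\end{itemize}
\end{thm}

\begin{proof}
The upper bound in (i) follows from Theorem~\ref{th:upper} and Lemma~\ref{lem:dim}(b), with $\Omega$ a single point. The lower bound in (i) follows from (iii), because ERM succeeds on every subclass when the sample is $\eps$-tolerant.

Call an output \emph{good} if its excess risk is at most $\eps$. We use the inequalities of Fano and of Bretagnolle and Huber \cite{tsy}, in the following forms. The laws in them are those of one noisy example.
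\begin{itemize}
\item[(F)] Let $\theta$ be random, with $\KL(P_\theta\|P_0)\le\kappa$ for all $\theta$. If each fixed output is good with probability at most $e^{-\alpha}$ over $\theta$, then learning requires $n\kappa\ge(1-\delta)\alpha-\log2$.
\item[(B)] If no output is good for both $P$ and $P'$, and $\KL(P\|P')\le\kappa$, then learning requires $n\kappa\ge\log(1/(4\delta))\ge\ell/2$.
\end{itemize}
Form (F) is data processing for the event that the output is good, comparing the true experiment with one in which the data come from $P_0$. Since $\ell/2\ge\log2$, the two forms together give $n\kappa\ge(\alpha+\ell)/K$.

\emph{Step 1: a prior that no classifier predicts well.}
Let $m=d_E$, and choose $\xx_1,\dots,\xx_m$ on which $\HH$ induces a set $V\subseteq[k]^m$ with $|V|\ge2^m$. Let $b$ be a vector of $m$ positive integers. A \emph{$b$-tree} is a nonempty set of words in $[k]^m$ in which every occurring prefix of length $i-1$ is followed by exactly $b_i$ different letters.

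The number of vectors $b$ for which $V$ contains a $b$-tree equals $|V|$. This identity underlies the lex game of \cite{frr}. We prove it by induction on $m$, the case $m=0$ being trivial. Let $V_a$ be the set of tails of the words of $V$ that begin with $a$. Let $r(b')$ be the number of letters $a$ for which $V_a$ contains a $b'$-tree. Then $V$ contains a $(b_1,b')$-tree exactly when $1\le b_1\le r(b')$. The count is therefore $\sum_{b'}r(b')=\sum_a|V_a|=|V|$.

Choose a $b$-tree in $V$ with the largest value of $\beta=\prod_ib_i$. Summing over all vectors of positive integers, we get
\[
2^m\le|V|\le\beta^2\sum_{c}\prod_ic_i^{-2}=\beta^2(\pi^2/6)^m .
\]
Hence $\log\beta\ge d_E/11$. Let $\mu$ give mass $\log b_i/\log\beta$ to $\xx_i$. Let $h\in\HH$ realize a uniformly random word of the tree. Given its earlier values, $h(\xx_i)$ is uniform on $b_i$ labels. So for every fixed $g:\X\to[k]$,
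\[
\E_h\,\beta^{\mu(g=h)}=\E_h\prod_ib_i^{\mathbf 1\{g(\xx_i)=h(\xx_i)\}}\le\prod_i(2-1/b_i)\le\beta^{3/5}.
\]
Here $2-1/j\le j^{3/5}$ is checked directly for $j=1,2,3$, and holds for $j\ge4$ because $4^{3/5}>2$. By Markov's inequality,
\begin{equation}\label{eq:ball}
{\Pr}_h\big[\mu(g\ne h)\le1/5\big]\le\beta^{-1/5}\le e^{-d_E/55}.
\end{equation}

\emph{Step 2: the second term of $\Psi$.}
Let $\D_h$ draw $\xx$ from $\mu$ and set $y=h(\xx)$ with probability $5\eps$, drawing $y$ from $U$ otherwise. Then $R(g)-R(h)=5\eps\,\mu(g\ne h)$, so a good output has $\mu(g\neq h)\le1/5$.

Put $t=5\lambda\eps\le1/2$. Let $q_a$ be the law of a label that equals $a$ with probability $t$ and is drawn from $U$ otherwise. The noisy label at $\xx$ has law $q_{h(\xx)}$. For $a\ne a'$,
\[
\kappa:=\KL(q_a\|q_{a'})=t\log\Big(1+\frac{kt}{1-t}\Big)\le50\,\lambda\eps\log(1+k\lambda\eps).
\]
Since $U$ is the average of the laws $q_{a'}$, convexity gives $\KL(q_a\|U)\le\kappa$. Apply (F) with $P_0=\mu\times U$ and \eqref{eq:ball}. Apply (B) to the same construction, with $\mu$ concentrated at a point where two members of $\HH$ differ. Together they give $n\kappa\ge(d_E+\ell)/K$.

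\emph{Step 3: the first term of $\Psi(d_N)$.}
Take $m=d_N$ Natarajan-shattered inputs with the uniform marginal, and let $\gamma=4\eps\le1/4$. Under $\D_\theta$, the two labels of the $j$th input have probabilities $\frac12+\theta_j\gamma$ and $\frac12-\theta_j\gamma$. Let $\theta$ be uniform on $\{-1,1\}^m$.

Each input at which $g$ misses the likelier label adds at least $2\gamma/m$ to its excess risk. A good output therefore misses at most $m/4$ of them. For fixed $g$ this has probability at most $e^{-m/8}$, by Hoeffding's inequality.

The divergence between any two of the laws $\D_\theta$, including $\D_0$, is at most $K\eps^2$. By \eqref{eq:mix} and joint convexity, the divergence between their noisy versions is at most $K\lambda\eps^2$. Apply (F), and apply (B) to the construction with a single input. This gives $n\lambda\eps^2\ge(d_N+\ell)/K$, which with Step~2 proves (ii).

\emph{Step 4: the first term of $\Psi(d_G)$.}
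If $d_G<24$, then (iii) follows from (ii) with $\G=\HH$. Otherwise let $m=\lfloor d_G/2\rfloor\ge12$. Take $2m$ pairs $(\xx_j^\sigma,y_j^\sigma)$, with $j\le m$ and $\sigma=\pm1$, that are shattered by the graphs. Their inputs are distinct. For each $s\in\{-1,1\}^m$ choose $h_s\in\HH$ such that $h_s(\xx_j^\sigma)=y_j^\sigma$ exactly when $\sigma=s_j$. Let $\G_0=\{h_s\}$.

Let $\D_\theta$ have the uniform marginal on these inputs. At $\xx_j^\sigma$ it gives the label $y_j^\sigma$ probability $\frac12+\sigma\theta_j\gamma$, and divides the rest equally among the other labels. Then
\[
1-R(h_s)=\frac{k}{k-1}\cdot\frac1{2m}\sum_{j=1}^m\Big(\frac12+s_j\theta_j\gamma\Big).
\]
So $h_s$ is good in $\G_0$ only if $s$ and $\theta$ differ in at most $m/4$ places. The divergence bound of Step~3 holds again. By (F) with $\alpha=m/8$, a proper algorithm for $\G_0$ needs $n\ge d_G/(K\lambda\eps^2)$. Since $\Psi(d_G)\le d_G/(\lambda\eps^2)+\Psi(d_N)$, one of $\G_0$ and $\HH$ satisfies (iii).
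\end{proof}

\begin{rem}\label{rem:optimal}
The first term of $\Psi(d_G)$ is at most $k\lambda$ times the second. Hence, when $\lambda=O(1/k)$, ERM is optimal among all algorithms for every class, and the sample size is of order
\[
\frac{d_E+\ell}{k\lambda^2\eps^2}.
\]
In particular, for $n\ge Kk(d_E+\ell)/\eps^2$, the largest noise rate below $(k-1)/k$ that can be tolerated falls short of that value by order $\eps^{-1}\sqrt{(d_E+\ell)/(kn)}$.

For example, consider the classes $\{1,2\}^d$ and $[k]^d$ on $d$ inputs. Both have graph, Natarajan and DS dimension $d$. Their exponential dimensions are $d$ and $\lfloor d\log_2k\rfloor$. At $\lambda=1/k$ and fixed confidence they need on the order of $kd/\eps^2$ and $kd\log k/\eps^2$ examples, respectively. The argument of \cite{gks} gives $k^2d/\eps^2$ for both.
\end{rem}

\begin{rem}
If $d_G\asymp d_N$, then ERM is optimal among all algorithms at every noise rate. Lemma~\ref{lem:dim}(a) and the class $[k]^d$ therefore show that the optimal sample size, in the worst case over classes of graph dimension $d$, is of order
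\[
\frac{d+\ell}{\lambda\eps^2}+\frac{d\log k+\ell}{\lambda\eps\,\log(1+k\lambda\eps)} .
\]
The dependence of Theorem~\ref{th:upper} on $p$ is also necessary. Divide the labels into $q\ge2$ equal blocks and charge loss $1$ for predicting the wrong block. This loss is symmetric with $p=1/q$. The blocks undergo uniform noise with the same $\lambda$, so Theorem~\ref{th:exact}(i) applies with $q$ in place of $k$.
\end{rem}

\subsection{Mean Absolute Error for Neural Networks}

Let $f(\xx)\in\mathbb R^k$ be the output of a network, and let $u(\xx)$ be its softmax. The mean absolute error (MAE), scaled to $[0,1]$, is $L(f(\xx),y)=1-u_y(\xx)$. It is symmetric \cite{gks}, with $p=1/k$.

\begin{cor}
Let $\F$ be the class of functions computed by a feedforward ReLU network of depth $D$, with at most $W$ parameters and at most $W$ units, including $k$ linear output units. For MAE, Theorem~\ref{th:upper} holds with $d$ and $d^+$ replaced by $WD\log W$. In particular,
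\[
n_L(\F,\eta,\eps,\delta)\le K\,\frac{WD\log W+\ell}{\eps^2}\Big(\frac1\lambda+\frac1{k\lambda^2}\Big).
\]
\end{cor}

\begin{proof}
Both risks in \eqref{eq:dev} are continuous in the parameters, so it suffices to consider rational parameters. Let $\omega$ consist of $k$ independent standard Gumbel variables. Let $h_f(\xx,\omega)$ be the least index that maximizes $f(\xx)_i+\omega_i$. The classical Gumbel-max identity states that $\Pr_\omega[h_f(\xx,\omega)=y]=u_y(\xx)$. So Lemma~\ref{lem:dim}(b) applies, and it remains to bound the exponential dimension of $\{h_f\}$.

We count sign patterns layer by layer, as in \cite{bhlm}. By Warren's bound in the form given in \cite{gj}, $M\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDM/W)^W$ sign patterns, zeros included. Fix $m$ inputs $(\xx,\omega)$. Once the signs in the earlier layers are fixed, the pre-activations of the next layer are polynomials of degree at most $D$ in the parameters. In the last layer we use the differences $f(\xx)_i+\omega_i-f(\xx)_j-\omega_j$, whose signs determine $h_f$.

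Each layer involves at most $mW^2$ polynomials, so $\Pi(m)\le(8eDmW)^{WD}$. Since $D\le W$, the inequality $\Pi(m)\ge2^m$ forces $m\le KWD\log W$. The displayed bound follows from $1/\log(1+t)\le1+1/t$.
\end{proof}

\section{Fitting Random Labels}\label{sec:random}

We now prove the inequality used in Theorem~\ref{th:upper}. Let $Q$ be a probability measure, and let $\A$ be a nonempty countable class of sets, each of measure $p>0$. A tuple of points is \emph{covered} if some member of $\A$ contains all of them. We assume that, for an integer $w\ge1$, the VC dimension of $\A$ is at most $w$ and
\begin{equation}\label{eq:cover}
Q^m\{\text{covered tuples}\}\le2^w(2p)^m\qquad\text{for all }m\ge0.
\end{equation}
Since all members have the same measure,
\[
\Delta(A,B)=Q(A\setminus B)/p=Q(A\triangle B)/(2p)
\]
is a pseudometric of diameter at most $1$. The usual VC bound on the logarithm of its packing numbers contains a term $w\log(1/p)$. The first lemma removes this term. Its proof describes a tuple by the positions at which a predictor errs, an idea from sample compression \cite{fw}. For a set $E$ of indices, $z_E$ denotes the corresponding part of a tuple $z$.

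\begin{lem}\label{lem:pack}
Let $0<r\le1$. If $A_1,\dots,A_M\in\A$ satisfy $\Delta(A_i,A_j)>r$ for $i\ne j$, then $\log M\le Kwr^{-1/4}$.
\end{lem}

\begin{proof}
Put $v=\log(4M)/w$. We may assume $v\ge1$. Let $m=\lceil\log(4M)/r\rceil$, so that $1\le m/w\le2v/r$. For a tuple $z$, let $B(z)$ be the first member of $\A$ that contains it, or the first member of $\A$ if there is none. Call $j$ a \emph{miss} if $z_j\notin B(z_1,\dots,z_{j-1})$.

Draw $z_1,\dots,z_m$ from $Q_i=Q(\cdot\mid A_i)$. Every initial segment is covered. Integrating (V3) over $\delta$ shows that, for $j\ge w$, the index $j+1$ is a miss with probability at most $K(w/j)\log(ej/w)$. The expected number of misses is therefore at most $u/4$, where $u=Kw\log^2(em/w)$. Let $G$ be the set of covered $m$-tuples with at most $u$ misses. Then $Q_i^m(G)\ge3/4$.

Let $S_i$ be the set of $m$-tuples contained in $A_i$ and in no other $A_j$. Then $Q_i^m(S_i)\ge1-M(1-r)^m\ge3/4$, so $Q^m(G\cap S_i)\ge p^m/2$. The sets $S_i$ are disjoint, and thus
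\[
Q^m(G)\ge Mp^m/2 .
\]

For an upper bound, fix the set $E$ of misses and draw the tuple from $Q^m$. Reveal $z_E$ first. By \eqref{eq:cover}, it is covered with probability at most $2^w(2p)^{|E|}$. Then reveal the other points in increasing order of index. When $z_j$ is revealed, the set $B(z_1,\dots,z_{j-1})$ is already determined, so $z_j$ falls in it with probability $p$. Summing over $E$ gives
\[
Q^m(G)\le2^wp^m\sum_{i\le u}\binom mi2^i\le2^wp^m(2m/w)^u e^w .
\]
The last step uses $\sum_{i\le u}\binom mi\le a^{-u}(1+a)^m$ with $a=w/m$.

Comparing the two bounds gives $v\le K\log^3(em/w)\le K(v/r)^{1/5}$. Hence $v\le Kr^{-1/4}$.
\end{proof}

The second lemma controls differences of nearby members. Let
\[
\T_r=\{A\setminus B:\ A,B\in\A,\ \Delta(A,B)\le r\}.
\]

\begin{lem}\label{lem:thin}
Let $0<r\le1$ and $m\ge Kw$. The probability that $m$ independent points from $Q$ lie in a common member of $\T_r$ is at most $2^w(6p\,r^{1/4})^m$.
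\end{lem}

\begin{proof}
Consider a tuple $z$ that lies in a member of $\T_r$. By (V1), $\T_r$ has VC dimension at most $Kw$. Apply (V3) to the empirical distribution of $z$. For an absolute constant $K_1$, this gives a set $E$ of at most $K_1w$ indices such that every member of $\T_r$ containing $z_E$ contains $z_j$ for at least $m/2$ indices $j$.

Assume $m\ge4K_1w$. Let $T(z_E)$ be the first member of $\T_r$ containing $z_E$, and let $I=\{j\notin E:z_j\in T(z_E)\}$. Then $|I|\ge m/4$. Also, the points with indices outside $I$ are covered by $\A$.

Now fix disjoint sets $E$ and $I$ with $|I|\ge m/4$, and draw $z$ from $Q^m$. The points outside $I$ determine $T(z_E)$, which has measure at most $rp$. So the probability that these points are covered and that $z_I$ lies in $T(z_E)$ is at most
\[
2^w(2p)^{m-|I|}(rp)^{|I|}\le2^w(2p)^mr^{m/4}.
\]
There are at most $3^m$ pairs $(E,I)$, and the claim follows.
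\end{proof}

\begin{thm}\label{th:random}
Let $N(A)$ count how many of $n$ independent points from $Q$ lie in $A$. There is an absolute constant $K_0$ such that, if $s>0$ and
\[
s\log\Big(1+\frac{s}{np}\Big)\ge K_0(w+\ell),
\]
then $\sup_{A\in\A}|N(A)-np|\le s$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Put $\xi=s/(np)$ and $\Lambda=w+\ell$.

\emph{Case $\xi\ge64$.} We always have $N(A)-np\ge-np\ge-s$. If $N(A)\ge s$ for some $A$, then some $m=\lceil s\rceil$ of the points are covered. By \eqref{eq:cover}, this has probability at most
\[
\binom nm2^w(2p)^m\le2^w(2e/\xi)^m\le2^w(1+\xi)^{-s/2}\le\delta .
\]

\emph{Case $\xi<64$.} The hypothesis gives $s\xi\ge K_0\Lambda$, and so $s\ge K_0\Lambda/64$. We use a chaining argument. Write $Z(S)=N(S)-nQ(S)$ for any set $S$. Let $r_j=16^{-j}$, and let $J$ be the least integer with $2^{-J}\le\xi/256$. Then $J\ge1$ and $2^J\le512/\xi$.

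For $0\le j\le J$, let $\mathcal N_j$ be a maximal subset of $\A$ with pairwise distances greater than $r_j$. Lemma~\ref{lem:pack} gives $\log|\mathcal N_j|\le Kw2^j$. For each $A\in\A$ choose $A_j\in\mathcal N_j$ with $\Delta(A,A_j)\le r_j$, and put $A_{-1}=\emptyset$. Then
\begin{equation}\label{eq:chain}
Z(A)=\sum_{j=0}^J\big(Z(A_j)-Z(A_{j-1})\big)+Z(A\setminus A_J)-Z(A_J\setminus A).
\end{equation}

The $j$th increment is a sum of $n$ independent centred terms bounded by $2$, with total variance at most $34npr_j$. There are at most $\exp(Kw2^j)$ possible pairs $(A_j,A_{j-1})$. Apply Bernstein's inequality and a union bound, allowing failure probability $\delta2^{-j-2}$ at level $j$. With probability at least $1-\delta/2$, for all $A$, the sum in \eqref{eq:chain} has absolute value at most
\[
K\sum_{j=0}^J\Big(\sqrt{np\,16^{-j}\,2^j\Lambda}+2^j\Lambda\Big)\le K\Big(\sqrt{s\Lambda/\xi}+\Lambda/\xi\Big)\le\frac s2 .
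\]
The last step holds for large $K_0$, because $\Lambda/\xi\le s/K_0$.

The two remaining sets in \eqref{eq:chain} belong to $\T_{r_J}$. Every $T\in\T_{r_J}$ has $nQ(T)\le npr_J\le s/4$. Let $m=\lceil s/4\rceil\ge K_0\Lambda/256$. By Lemma~\ref{lem:thin}, the probability that $N(T)\ge s/4$ for some $T\in\T_{r_J}$ is at most
\[
\binom nm2^w(6p\,2^{-J})^m\le2^w\big(24e\,2^{-J}/\xi\big)^m\le2^{w-m}\le\delta/2 .
\]
Outside this event, $|Z(T)|\le s/4$ for all $T\in\T_{r_J}$. Then \eqref{eq:chain} gives $|Z(A)|\le s$ for all $A$.
\end{proof}

\section{Conclusion}

We have given the noise tolerance of symmetric losses a finite-sample form. For the 0--1 loss, the required sample size is determined up to absolute constants for every function class, every number of classes and every noise rate below $(k-1)/k$. With many classes, uniform noise costs no more than deleting the redrawn labels until $\lambda$ is about $1/\sqrt k$. Once $\lambda$ is of order $1/k$, the cost is set by the exponential dimension, and no algorithm improves on ERM.

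Some questions remain. For real-valued losses such as MAE we have proved upper bounds, but no lower bound for each individual class. For algorithms that may predict outside the class, our upper and lower bounds differ by a factor of order at most $\min\{d_G/d_N,\,1+k\lambda\}$, which is $O(\log k)$. Finally, the results concern sample size only, and do not address the computational cost of minimizing a symmetric loss.

\end{document}
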